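\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hb}[1]{\boldsymbol{H}^{\{#1\}}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\g}{\boldsymbol{\gamma}}
\newcommand{\zero}{\boldsymbol{0}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}

\begin{document}
\title{Linear Coding Is Insufficient for a Unicast Index Coding Instance of Size Nine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
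Linear codes attain the broadcast rate of every unicast index coding instance with at most five users. The smallest symmetric-rate unicast instance for which they have been reported to fail has, to our knowledge, 36 users. This paper gives an instance with nine users and determines both of its rates exactly. Its broadcast rate is $17/4$, attained by a binary nonlinear code that sends 17 bits for messages of four bits. Its optimal vector linear rate is $13/3$ over every finite field. A second instance, with eleven users, has broadcast rate $4$, equal to its maximum acyclic induced subgraph bound, while its linear rate is at least $13/3$ over every finite field. Each instance contains one seven-message configuration that obstructs odd characteristic and another that obstructs characteristic two. The instances are small because these configurations overlap. All proofs can be checked by hand.
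\end{abstract}

\begin{IEEEkeywords}
Index coding, insufficiency of linear coding, nonlinear code, broadcast rate, Fano and non-Fano matroids.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} the index coding problem of Birk and Kol \cite{BK}, a server broadcasts to users who each want one message and already hold some of the others. The aim is to use this side information to make the broadcast short. The model is closely tied to network coding and to the representation of matroids \cite{ESG,EEL}.

An instance is \emph{unicast} if every message has exactly one requesting user, and \emph{groupcast} otherwise. It has \emph{symmetric rate} if all messages have the same length. This paper concerns symmetric-rate unicast instances, and the \emph{size} of such an instance is its number of users.

Whether linear codes suffice has been asked since the work of Bar-Yossef \emph{et al.} \cite{BBJK}. Lubetzky and Stav \cite{LS} showed that scalar linear codes can be far from optimal. Vector linear codes were first shown to be insufficient in network coding, by Dougherty, Freiling and Zeger \cite{DFZ}. Their network has a Fano part, which requires characteristic two, and a non-Fano part, which excludes it. El Rouayheb \emph{et al.} \cite{ESG} transferred this example to groupcast index coding, and Blasiak \emph{et al.} \cite{BKL} obtained a polynomial gap for large groupcast instances. Maleki \emph{et al.} \cite{MCJ} proved insufficiency for unicast instances with unequal message rates.

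The closest earlier work is that of Sharififar, Sadeghi and Aboutorab, who built symmetric-rate unicast examples directly. In \cite{SSA36} they obtained instances of size 36, by connecting a subinstance of size 10, built around a seven-user Fano instance, to one of size 26. In \cite[Theorem~1]{SSA3} they obtained instances of size 87 and 91 from a dependency on characteristic three. They later extended that dependency to every prime $p$, with subinstances of size $2p^2+4p+3$ \cite{SSAp}. We know of no example smaller than 36. In the other direction, Ong \cite{Ong} proved that linear codes attain the broadcast rate whenever there are at most five users.

This paper reduces the size to nine. The examples in \cite{SSA36,SSA3} consist of disjoint subinstances, and their converses exclude linear codes that meet the maximum acyclic induced subgraph (MAIS) bound exactly. We instead prove the inequality $3r\geq 13t$ for all linear codes with $t$ symbols per message and $r$ transmissions. A nonlinear code then need not reach rate $4$, since any rate below $13/3$ is enough. This margin lets a Fano and a non-Fano configuration share five of their seven messages.

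\subsection{Summary of Contributions}
\begin{enumerate}
\item We give two conditions, each on seven messages of an instance. The first forces linear rate at least $13/3$ in odd characteristic, and the second does so in characteristic two (Section~\ref{sec:char}).
\item We construct an instance $\I_9$ of size 9 satisfying both conditions (Section~\ref{sec:nine}). For this instance,
\begin{enumerate}
\item the linear broadcast rate is exactly $13/3$ over every finite field;
\item the broadcast rate is exactly $17/4$, and an explicit binary nonlinear code attains it.
\end{enumerate}
\item We construct an instance $\I_{11}$ of size 11 whose broadcast rate equals its MAIS bound, as in \cite{SSA36,SSA3}. This rate is $4$, and the linear rate is at least $13/3$ over every finite field (Section~\ref{sec:eleven}).
\end{enumerate}

Several ingredients come from earlier work. Opposing a Fano and a non-Fano constraint is the idea of \cite{DFZ}, as is the use of arithmetic modulo four together with an exchange of the two bits. Dimension counting was used in \cite{BKL,DFZregions} to make these constraints quantitative. Superimposing two codes on the same transmissions appears in the two-way connection of \cite{SSA36}. What is new here is the pair of overlapping instances, the bound $3r\geq13t$, and the codes. Our instances separate characteristic two from odd characteristic, so they do not replace the characteristic-three subinstances of \cite{SSA3}.

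Table~\ref{tab:org} outlines the paper.

\begin{table}[t]
\centering
\caption{Organization of the Paper}
\label{tab:org}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|p{12.5cm}|}
\hline
Section & Content\\ \hline
\ref{sec:model} & Index codes, linear codes, and the standard lower bounds.\\ \hline
\ref{sec:main} & Theorem~\ref{thm:main} and its corollaries.\\ \hline
\ref{sec:char} & Triangle configurations and the bound $3r\geq13t$ (Theorem~\ref{thm:char}).\\ \hline
\ref{sec:nine} & The instance $\I_9$, its linear rate and its broadcast rate (Theorem~\ref{thm:nine}).\\ \hline
\ref{sec:eleven} & The instance $\I_{11}$ (Theorem~\ref{thm:eleven}).\\ \hline
Appendices & Proofs of Lemmas~\ref{lem:dec}--\ref{lem:vanish}, and optimal linear codes for $\I_9$.\\ \hline
\end{tabular}
\end{table}

\section{System Model and Background}\label{sec:model}

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, and $S\triangle T$ for the symmetric difference of two sets. The field with $q$ elements is $\F_q$, the ring of integers modulo four is $\Z_4$, and $\oplus$ is bitwise addition modulo two. Vectors and matrices are set in bold.

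\subsection{System Model}
There are $m$ messages $\x_1,\dots,\x_m\in\mathcal{X}^t$, where $\mathcal{X}$ is a finite alphabet with at least two letters. User $u_i$ wants $\x_i$ and knows $\x_j$ for $j\in A_i\subseteq[m]\setminus\{i\}$. Its \emph{interfering message set} is $B_i=[m]\setminus(A_i\cup\{i\})$. We specify an instance as $\I=\{B_i,\ i\in[m]\}$.

\subsection{General Index Code}
\begin{defn}[Index Code and Broadcast Rate]
A $(t,r)$ index code for $\I$ is a map $\phi:\mathcal{X}^{mt}\to\mathcal{X}^r$ such that, for each $i$, the message $\x_i$ is a function of $\phi(\x_1,\dots,\x_m)$ and $(\x_j)_{j\in A_i}$. The broadcast rate $\beta(\I)$ is the infimum of $r/t$ over all alphabets and all such codes.
\end{defn}

\subsection{Linear Index Code}
\begin{defn}[Linear Index Code and Linear Broadcast Rate]
An index code is linear over $\F_q$ if $\mathcal{X}=\F_q$ and
\[
\phi(\x_1,\dots,\x_m)=\sum_{i\in[m]}\Hb{i}\x_i,\qquad \Hb{i}\in\F_q^{r\times t}.
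\]
The infimum of $r/t$ over these codes, with $t$ unrestricted, is $\lambda_q(\I)$. We put $\lambda(\I)=\inf_q\lambda_q(\I)$, and call linear coding \emph{insufficient} for $\I$ if $\beta(\I)<\lambda(\I)$.
\end{defn}

We use the usual decoding condition in the following form. The proofs of all lemmas are in Appendix~\ref{app:lemmas}.

\begin{lem}\label{lem:dec}
For every linear index code and every $i\in[m]$, there is a matrix $\D_i\in\F_q^{t\times r}$ such that $\D_i\Hb{i}=\boldsymbol{I}_t$ and $\D_i\Hb{j}=\zero$ for all $j\in B_i$.
\end{lem}

\subsection{The Polymatroidal and MAIS Bounds}
Fix a $(t,r)$ index code, linear or not. Let the messages be independent and uniform, and let $Y$ be the broadcast. With entropy $\mathsf{H}$ taken to base $|\mathcal{X}|$, define
\[
h(S)=\frac1t\,\mathsf{H}\big(Y\mid(\x_j)_{j\notin S}\big),\qquad h(S\mid T)=h(S\cup T)-h(T).
\]
Braces are omitted in the arguments of $h$. The next lemma is the standard polymatroidal bound \cite{BKLlp,AK}.

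\begin{lem}\label{lem:poly}
The function $h$ is nondecreasing and submodular, with $h(\emptyset)=0$ and $h([m])\leq r/t$. Moreover,
\begin{equation}\label{eq:step}
h(i\mid S)=1\qquad\text{whenever }S\subseteq B_i.
\end{equation}
\end{lem}

\begin{defn}[Acyclic Set and MAIS Bound]
A set is acyclic if it has an ordering $i_1,\dots,i_k$ with $\{i_1,\dots,i_{j-1}\}\subseteq B_{i_j}$ for every $j$. The largest size of an acyclic set is $\beta_{\mathrm{MAIS}}(\I)$.
\end{defn}

By \eqref{eq:step}, an acyclic set $S$ has $h(S)=|S|$. This gives the bound $\beta(\I)\geq\beta_{\mathrm{MAIS}}(\I)$ of \cite{BBJK}.

\section{Main Results}\label{sec:main}

\begin{thm}\label{thm:main}
There are symmetric-rate unicast index coding instances $\I_9$ and $\I_{11}$, of size 9 and 11, such that for every finite field $\F_q$,
\[
\beta(\I_9)=\frac{17}{4}<\frac{13}{3}=\lambda_q(\I_9),
\qquad
\beta(\I_{11})=\beta_{\mathrm{MAIS}}(\I_{11})=4<\frac{13}{3}\leq\lambda_q(\I_{11}).
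\]
In particular, linear coding is insufficient for both instances.
\end{thm}
\begin{proof}
The instances are given in Definitions~\ref{def:nine} and~\ref{def:eleven}. The claims for $\I_9$ are proved in Theorem~\ref{thm:nine}, and those for $\I_{11}$ in Theorem~\ref{thm:eleven}. The bound $13/3$ does not depend on $q$, so it also holds for $\lambda$.
\end{proof}

\begin{cor}
The least size of a symmetric-rate unicast instance for which linear coding is insufficient is $6$, $7$, $8$ or $9$.
\end{cor}
\begin{proof}
By \cite[Theorems~2 and~3]{Ong}, every such instance with at most five users has a binary linear code, with $t\leq2$, that attains its broadcast rate. Theorem~\ref{thm:main} gives the upper bound.
\end{proof}

The gap remains if fields are replaced by rings or modules. This is a case of a general phenomenon studied by Connelly and Zeger \cite{CZ}, and it has a short direct proof.

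\begin{cor}\label{cor:group}
Let the alphabet be a finite abelian group $G$. If a $(t,r)$ index code $\phi:G^{mt}\to G^r$ for $\I_9$ or $\I_{11}$ is a group homomorphism, then $r/t\geq13/3$.
\end{cor}
\begin{proof}
Take a prime $p$ dividing $|G|$. The subgroup $E=\{g\in G:pg=0\}$ is isomorphic to $\F_p^d$ for some $d\geq1$. The map $\phi$ sends $E^{mt}$ into $E^r$, and this restriction is a $(dt,dr)$ linear index code over $\F_p$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{The Dependency of Linear Coding Rate on the Characteristic}\label{sec:char}
This section proves the linear converse used for both instances. We associate a vector space with seven messages. A dimension count shows that this space is nonzero when $3r<13t$, whereas in the wrong characteristic it must be zero.

\subsection{Triangle Configurations}

\begin{defn}[Triangle Configuration]\label{def:tri}
Let $c,p_1,p_2,p_3,v_1,v_2,v_3$ be distinct elements of $[m]$, and put
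\[
T_1=\{c,p_2,p_3,v_1\},\qquad T_2=\{c,p_1,p_3,v_2\},\qquad T_3=\{c,p_1,p_2,v_3\}.
\]
These elements form a \emph{triangle configuration} of $\I$ if there are $s_1,s_2,s_3\in[m]$ with
\begin{equation}\label{eq:sides}
T_1\subseteq B_{s_1},\qquad T_2\subseteq B_{s_2},\qquad T_3\subseteq B_{s_3},
\end{equation}
and if
\begin{equation}\label{eq:medians}
T_2\triangle T_3\subseteq B_c,\qquad T_1\triangle T_3\subseteq B_{p_2},\qquad T_1\triangle T_2\subseteq B_{p_3}.
\end{equation}
Here $T_j\triangle T_k=\{p_j,p_k,v_j,v_k\}$ for $j\neq k$.
\end{defn}

\begin{defn}[Fano and Non-Fano Types]
A triangle configuration is of \emph{Fano type} if
\begin{equation}\label{eq:F}
\{c,v_1,v_2,v_3\}\subseteq B_{p_1}.
\end{equation}
It is of \emph{non-Fano type} if, for $(j,k)=(1,2)$ or for $(j,k)=(2,1)$,
\begin{equation}\label{eq:N}
\{c,v_k,v_3\}\subseteq B_{v_j}\qquad\text{and}\qquad\{p_1,p_2\}\subseteq B_{v_k}.
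\end{equation}
\end{defn}

\begin{rem}
Draw the Fano plane as a triangle with vertices $v_j$, opposite midpoints $p_j$ and center $c$. The sets in \eqref{eq:sides} are the complements of the sides, and those in \eqref{eq:medians} are the complements of the medians. The set in \eqref{eq:F} is the complement of the line through the midpoints. The indices $s_j$ need not be among the seven elements, a freedom that $\I_9$ uses.
\end{rem}

\subsection{A Lower Bound on the Linear Broadcast Rate}
Given a triangle configuration and a $(t,r)$ linear index code, let $Z$ be the space of all tuples $(\x_i)_{i\in T_1\cup T_2\cup T_3}\in\F_q^{7t}$ for which the vectors $\w_i=\Hb{i}\x_i$ satisfy
\begin{align}
\w_c+\w_{p_2}+\w_{p_3}+\w_{v_1}&=\zero,\label{eq:R1}\\
\w_c+\w_{p_1}+\w_{p_3}+\w_{v_2}&=\zero,\label{eq:R2}\\
\w_c+\w_{p_1}+\w_{p_2}+\w_{v_3}&=\zero.\label{eq:R3}
\end{align}
The following two lemmas hold in every characteristic.

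\begin{lem}\label{lem:dim}
$\dim Z\geq13t-3r$.
\end{lem}

\begin{lem}\label{lem:vanish}
An element of $Z$ with $\x_{p_1}=\zero$ is zero.
\end{lem}

\begin{thm}\label{thm:char}
Suppose that $\I$ has a triangle configuration of Fano type and $q$ is odd, or that $\I$ has one of non-Fano type and $q$ is even. Then every $(t,r)$ linear index code for $\I$ over $\F_q$ satisfies $3r\geq13t$.
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:dim} and~\ref{lem:vanish}, it suffices to show that every element of $Z$ has $\x_{p_1}=\zero$. We use the matrices $\D_i$ of Lemma~\ref{lem:dec}.
\begin{itemize}
\item \emph{Fano type, $q$ odd.} Adding \eqref{eq:R2} and \eqref{eq:R3} and subtracting \eqref{eq:R1} gives
\[
2\w_{p_1}+\w_c-\w_{v_1}+\w_{v_2}+\w_{v_3}=\zero.
\]
Apply $\D_{p_1}$. By \eqref{eq:F} we get $2\x_{p_1}=\zero$, and so $\x_{p_1}=\zero$.
\item \emph{Non-Fano type, $q$ even.} The sum of \eqref{eq:R1}--\eqref{eq:R3} is $\w_c+\w_{v_1}+\w_{v_2}+\w_{v_3}=\zero$. Applying $\D_{v_j}$ gives $\x_{v_j}=\zero$, by \eqref{eq:N}. The sum of \eqref{eq:R1} and \eqref{eq:R2} now reads
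\[
\w_{p_1}+\w_{p_2}+\w_{v_k}=\zero.
\]
Applying $\D_{v_k}$ gives $\x_{v_k}=\zero$, again by \eqref{eq:N}. Since $p_1\in B_{p_2}$ by \eqref{eq:medians}, applying $\D_{p_2}$ then gives $\x_{p_2}=\zero$. Hence $\w_{p_1}=\zero$, and $\x_{p_1}=\D_{p_1}\w_{p_1}=\zero$.\qedhere
\end{itemize}
\end{proof}

\section{Index Coding Instance $\I_9$}\label{sec:nine}

\begin{defn}[Index Coding Instance $\I_9$]\label{def:nine}
The instance $\I_9$ has the following interfering message sets. The corresponding side information sets are listed beside them.
\begin{align*}
B_1&=\{3,4,5,7\}, & A_1&=\{2,6,8,9\},\\
B_2&=\{1,5,6,7,8,9\}, & A_2&=\{3,4\},\\
B_3&=\{1,2,4,5,8\}, & A_3&=\{6,7,9\},\\
B_4&=\{1,2,3,7\}, & A_4&=\{5,6,8,9\},\\
B_5&=\{1,3,4,6,8\}, & A_5&=\{2,7,9\},\\
B_6&=\{3,4,5,9\}, & A_6&=\{1,2,7,8\},\\
B_7&=\{2,3,5,6\}, & A_7&=\{1,4,8,9\},\\
B_8&=\{2,4,6,7,9\}, & A_8&=\{1,3,5\},\\
B_9&=\{2,3,8\}, & A_9&=\{1,4,5,6,7\}.
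\end{align*}
\end{defn}

\begin{thm}\label{thm:nine}
$\lambda_q(\I_9)=13/3$ for every finite field $\F_q$, and $\beta(\I_9)=17/4$. Both infima are attained.
\end{thm}

Propositions~\ref{prop:linach} and~\ref{prop:linconv} give the linear rate, and Propositions~\ref{prop:nonlin} and~\ref{prop:conv} give the broadcast rate.

All our codes for $\I_9$ are built from four linear forms in $\x=(x_1,\dots,x_9)$:
\begin{equation}\label{eq:f}
\begin{aligned}
f_1(\x)&=x_4-x_2-x_3, &\qquad f_2(\x)&=x_5-x_1-x_3-x_8,\\
f_3(\x)&=x_7+x_9-x_2-x_5, & f_4(\x)&=x_3+x_6-x_7-x_9.
\end{aligned}
\end{equation}
Over any commutative ring they satisfy
\begin{equation}\label{eq:derived}
\begin{aligned}
f_5&:=f_2+f_3-f_1=x_7+x_9-x_1-x_4-x_8,\\
f_6&:=f_2+f_3+f_4=x_6-x_1-x_2-x_8,\\
f_7&:=f_1-f_3+f_4=x_4+x_5+x_6-2x_7-2x_9.
\end{aligned}
\end{equation}
Sending $f_1,\dots,f_4$ serves all users other than $u_4$ and $u_9$. To decode from $f_7$, user $u_4$ needs $2=0$, while $u_9$ needs $2$ to be invertible. Our codes resolve this conflict by sending several blocks, perturbed so that different users fail in different blocks. One further symbol then repairs all the failures.

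\subsection{The Linear Broadcast Rate of $\I_9$}

\begin{prop}\label{prop:linach}
Over every finite field there is a $(3,13)$ linear index code for $\I_9$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\begin{prop}\label{prop:linconv}
$\lambda_q(\I_9)\geq13/3$ for every finite field $\F_q$.
\end{prop}
\begin{proof}
Table~\ref{tab:conf} lists a triangle configuration of each type in $\I_9$, with every inclusion required by \eqref{eq:sides}--\eqref{eq:N}. Each inclusion can be read from Definition~\ref{def:nine}. Apply Theorem~\ref{thm:char} to the first configuration if $q$ is odd, and to the second if $q$ is even.
\end{proof}

\begin{table}[t]
\centering
\caption{Triangle Configurations of $\I_9$ and $\I_{11}$}
\label{tab:conf}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|l|}
\hline
& $\I_9$, Fano & $\I_9$, non-Fano & $\I_{11}$, Fano & $\I_{11}$, non-Fano\\ \hline
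$c$ & $4$ & $2$ & $1$ & $8$\\
$p_1,p_2,p_3$ & $5,2,7$ & $4,5,6$ & $4,5,6$ & $4,5,6$\\
$v_1,v_2,v_3$ & $6,3,1$ & $3,9,8$ & $7,3,2$ & $11,10,9$\\ \hline
$T_1\subseteq B_{s_1}$ & $\{2,4,6,7\}\subseteq B_8$ & $\{2,3,5,6\}\subseteq B_7$ & $\{1,5,6,7\}\subseteq B_2$ & $\{5,6,8,11\}\subseteq B_2$\\
$T_2\subseteq B_{s_2}$ & $\{3,4,5,7\}\subseteq B_1$ & $\{2,4,6,9\}\subseteq B_8$ & $\{1,3,4,6\}\subseteq B_7$ & $\{4,6,8,10\}\subseteq B_9$\\
$T_3\subseteq B_{s_3}$ & $\{1,2,4,5\}\subseteq B_3$ & $\{2,4,5,8\}\subseteq B_3$ & $\{1,2,4,5\}\subseteq B_3$ & $\{4,5,8,9\}\subseteq B_{10}$\\ \hline
$T_2\triangle T_3\subseteq B_c$ & $\{1,2,3,7\}\subseteq B_4$ & $\{5,6,8,9\}\subseteq B_2$ & $\{2,3,5,6\}\subseteq B_1$ & $\{5,6,9,10\}\subseteq B_8$\\
$T_1\triangle T_3\subseteq B_{p_2}$ & $\{1,5,6,7\}\subseteq B_2$ & $\{3,4,6,8\}\subseteq B_5$ & $\{2,4,6,7\}\subseteq B_5$ & $\{4,6,9,11\}\subseteq B_5$\\
$T_1\triangle T_2\subseteq B_{p_3}$ & $\{2,3,5,6\}\subseteq B_7$ & $\{3,4,5,9\}\subseteq B_6$ & $\{3,4,5,7\}\subseteq B_6$ & $\{4,5,10,11\}\subseteq B_6$\\ \hline
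\eqref{eq:F} or \eqref{eq:N} & $\{1,3,4,6\}\subseteq B_5$ & $\{2,3,8\}\subseteq B_9$ & $\{1,2,3,7\}\subseteq B_4$ & $\{8,9,10\}\subseteq B_{11}$\\
& & $\{4,5\}\subseteq B_3$ & & $\{4,5\}\subseteq B_{10}$\\
& & $(j,k)=(2,1)$ & & $(j,k)=(1,2)$\\ \hline
\end{tabular}
\end{table}

\subsection{An Optimal Binary Nonlinear Code for $\I_9$}

\begin{defn}[Low and High Bits]
For $s\in\Z_4$, the bits $\lo(s),\hi(s)\in\{0,1\}$ are defined by $s=\lo(s)+2\hi(s)$.
\end{defn}

We will use that $\lo(s\pm s')=\lo(s)\oplus\lo(s')$ and that $2s=-2s=2\lo(s)$. In particular, each of $2s$ and $\lo(s)$ determines the other.

\begin{prop}\label{prop:nonlin}
There is a binary $(4,17)$ index code for $\I_9$.
\end{prop}
\begin{proof}
Write the four-bit message of $u_i$ as $(a_i,b_i)\in\Z_4^2$. Put $\boldsymbol{a}=(a_1,\dots,a_9)$ and $\boldsymbol{b}=(b_1,\dots,b_9)$. The server sends the eight elements of $\Z_4$
\[
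y_k=f_k(\boldsymbol{a})\quad(k\in[4]),\qquad
z_k=f_k(\boldsymbol{b})\quad(k\in[3]),\qquad
z_4=f_4(\boldsymbol{b})+2b_7+\hi(b_9).
\]
It also sends the bit $\sigma=\sigma_1\oplus\sigma_4\oplus\sigma_6\oplus\sigma_9$, where
\[
\sigma_1=\lo(b_7-b_1),\qquad\sigma_4=\lo(a_1),\qquad\sigma_6=\hi(b_9),\qquad\sigma_9=\hi(a_8).
\]
This makes 17 bits. By forming the combinations in \eqref{eq:derived}, every user also obtains
\begin{align*}
y_5&=a_7+a_9-a_1-a_4-a_8, & z_5&=b_7+b_9-b_1-b_4-b_8,\\
y_6&=a_6-a_1-a_2-a_8, & z_6&=b_6-b_1-b_2-b_8+2b_7+\hi(b_9),\\
y_7&=a_4+a_5+a_6-2a_7-2a_9, & z_7&=b_4+b_5+b_6+2\lo(b_9)+\hi(b_9).
\end{align*}
The users decode as follows.
\begin{itemize}
\item Users $u_2,u_8,u_5,u_3,u_7$ use the pair $(y_k,z_k)$ with $k=1,2,3,4,5$, respectively. In each case the wanted symbol has coefficient $\pm1$ and all other terms are known.

\item User $u_1$ knows messages $2,6,8,9$. It finds $a_1$ from $y_6$. It now has $\sigma_4,\sigma_6,\sigma_9$, so $\sigma$ gives $\sigma_1$. From $z_6$ it finds $2b_7-b_1$, whose low bit is $\lo(b_1)$. Together with $\sigma_1$ this gives $\lo(b_7)$, hence $2b_7$, hence $b_1$.

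\item User $u_6$ knows messages $1,2,7,8$. It finds $a_6$ from $y_6$. It has $\sigma_1,\sigma_4,\sigma_9$, so $\sigma$ gives $\sigma_6=\hi(b_9)$. It then finds $b_6$ from $z_6$.

\item User $u_4$ knows messages $5,6,8,9$. It finds $b_4$ from $z_7$, and then $b_7-b_1$ from $z_5$. It now has $\sigma_1,\sigma_6,\sigma_9$, so $\sigma$ gives $\sigma_4=\lo(a_1)$. From $y_7$ it finds $a_4-2a_7$, whose low bit is $\lo(a_4)$. From $y_5$ it finds $a_7-a_1-a_4$. These give $\lo(a_7)$, hence $2a_7$, hence $a_4$.

\item User $u_9$ knows messages $1,4,5,6,7$. From $z_7$ it finds $2\lo(b_9)+\hi(b_9)$, which is $b_9$ with its bits exchanged. It now has $b_9$ and $\sigma_1,\sigma_4,\sigma_6$, so $\sigma$ gives $\sigma_9=\hi(a_8)$. From $y_7$ it finds $2a_9$, hence $\lo(a_9)$. From $y_5$ it finds $a_9-a_8$, hence $\lo(a_8)$. It therefore knows $a_8$, and so $a_9$.\qedhere
\end{itemize}
\end{proof}

Propositions~\ref{prop:linconv} and~\ref{prop:nonlin} already show that linear coding is insufficient for $\I_9$. The next proposition shows that the nonlinear code is optimal.

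\begin{prop}\label{prop:conv}
Every $(t,r)$ index code for $\I_9$, over any alphabet, satisfies $r/t\geq17/4$.
\end{prop}
\begin{proof}
Put $\delta=r/t-4$, and let $h$ be as in Lemma~\ref{lem:poly}. Then $h(S)\leq4+\delta$ for all $S$, and $h(i)=1$ for all $i$. Also, $h(S\mid T)$ does not increase when $T$ is enlarged.
\begin{itemize}
\item We have $\{1,8\}\subseteq B_5$, $\{1,5,8\}\subseteq B_2$ and $\{1,2,5,8\}\subseteq B_3$. Three uses of \eqref{eq:step} give $h(1,8)+3\leq4+\delta$, that is,
\begin{equation}\label{eq:c1}
h(1\mid8)\leq\delta.
\end{equation}

\item The sets $\{1,2,3\}$ and $\{4,5,3\}$ are acyclic in the orders written, so $h$ equals $3$ on each. By \eqref{eq:step}, $h$ is at most $3+\delta$ on $B_4=\{1,2,3,7\}$ and on $B_1=\{3,4,5,7\}$. Thus
\begin{equation}\label{eq:c2}
h(7\mid1,2,3)\leq\delta,\qquad h(7\mid3,4,5)\leq\delta.
\end{equation}

\item Since $B_6=\{3,4,5,9\}$,
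\[
1=h(6\mid3,4,5,9)\leq h(6,7\mid3,4,5,9)\leq h(7\mid3,4,5)+h(6\mid7,9).
\]
So $h(6\mid7,9)\geq1-\delta$ by \eqref{eq:c2}. The inclusions $\{6,7,9\}\subseteq B_2$ and $\{2,6,7,9\}\subseteq B_8$ give $h(6,7,9)\leq2+\delta$. Hence
\begin{equation}\label{eq:c3}
h(9\mid7)=h(6,7,9)-h(6\mid7,9)-h(7)\leq2\delta.
\end{equation}
\end{itemize}
Finally, $B_9=\{2,3,8\}$, and \eqref{eq:c1}--\eqref{eq:c3} yield
\[
1=h(9\mid2,3,8)\leq h(1,7,9\mid2,3,8)\leq h(1\mid8)+h(7\mid1,2,3)+h(9\mid7)\leq4\delta.
\]
Therefore $\delta\geq1/4$.
\end{proof}

\section{Index Coding Instance $\I_{11}$}\label{sec:eleven}
In the second instance the two configurations share only three messages. This costs two more users, but it lowers the broadcast rate to the MAIS bound and so widens the gap.

\begin{defn}[Index Coding Instance $\I_{11}$]\label{def:eleven}
The instance $\I_{11}$ is given by
\begin{align*}
B_1&=\{2,3,5,6\}, & A_1&=\{4,7,8,9,10,11\},\\
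B_2&=\{1,5,6,7,8,11\}, & A_2&=\{3,4,9,10\},\\
B_3&=\{1,2,4,5\}, & A_3&=\{6,7,8,9,10,11\},\\
B_4&=\{1,2,3,7\}, & A_4&=\{5,6,8,9,10,11\},\\
B_5&=\{2,4,6,7,9,11\}, & A_5&=\{1,3,8,10\},\\
B_6&=\{3,4,5,7,10,11\}, & A_6&=\{1,2,8,9\},\\
B_7&=\{1,3,4,6\}, & A_7&=\{2,5,8,9,10,11\},\\
B_8&=\{5,6,9,10\}, & A_8&=\{1,2,3,4,7,11\},\\
B_9&=\{4,6,8,10\}, & A_9&=\{1,2,3,5,7,11\},\\
B_{10}&=\{4,5,8,9\}, & A_{10}&=\{1,2,3,6,7,11\},\\
B_{11}&=\{8,9,10\}, & A_{11}&=\{1,2,3,4,5,6,7\}.
\end{align*}
\end{defn}

\begin{thm}\label{thm:eleven}
$\lambda_q(\I_{11})\geq13/3$ for every finite field $\F_q$, and $\beta(\I_{11})=\beta_{\mathrm{MAIS}}(\I_{11})=4$.
\end{thm}
\begin{proof}
The last two columns of Table~\ref{tab:conf} give a triangle configuration of each type, so Theorem~\ref{thm:char} gives the linear bound. The set $\{4,5,3,6\}$ is acyclic in the order written, so $\beta(\I_{11})\geq\beta_{\mathrm{MAIS}}(\I_{11})\geq4$. Letting $t\to\infty$ in Proposition~\ref{prop:eleven} below gives $\beta(\I_{11})\leq4$.
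\end{proof}

\begin{prop}\label{prop:eleven}
For every $t\geq1$ there is a binary $(t,4t+8)$ index code for $\I_{11}$.
\end{prop}
\begin{proof}
Regard each message as an integer $x_i$ with $0\leq x_i<2^t$. Identify the nonnegative integers below $2^{t+2}$ with strings of $t+2$ bits, and let $+$ denote integer addition. The server sends the four strings
\begin{align*}
y_1&=x_2\oplus x_3\oplus x_4\oplus(x_9+x_{10}),\\
y_2&=x_1\oplus x_3\oplus x_5\oplus(x_8+x_{10}),\\
y_3&=x_1\oplus x_2\oplus x_6\oplus(x_8+x_9),\\
y_4&=x_1\oplus x_2\oplus x_3\oplus x_7\oplus(x_8+x_9+x_{10}+x_{11}).
\end{align*}
Let $n_k$ be the integer sum in parentheses in $y_k$, and put $\bar y_k=y_k\oplus n_k$.
\begin{itemize}
\item Users $u_2,u_5,u_6$ know all the other terms of $y_1,y_2,y_3$, respectively.
\item Users $u_1,u_3,u_7,u_4$ know every $n_k$, and hence every $\bar y_k$. They decode, respectively, from
\begin{align*}
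\bar y_1\oplus\bar y_4&=x_1\oplus x_4\oplus x_7, & \bar y_3\oplus\bar y_4&=x_3\oplus x_6\oplus x_7,\\
\bar y_2\oplus\bar y_4&=x_2\oplus x_5\oplus x_7, & \bar y_1\oplus\bar y_2\oplus\bar y_3&=x_4\oplus x_5\oplus x_6.
\end{align*}
\item For $k\in[3]$, user $u_{7+k}$ knows $\bar y_k$ and $\bar y_4$, and hence $n_k$ and $n_4$. It also knows $x_{11}$, and computes $x_{7+k}=n_4-n_k-x_{11}$.
\item User $u_{11}$ knows every $\bar y_k$, and hence every $n_k$. It computes $x_{11}=n_4-(n_1+n_2+n_3)/2$.\qedhere
\end{itemize}
\end{proof}

\begin{rem}
These codes beat all linear codes once $t\geq25$. They approach rate $4$ in the limit, and we do not claim that a single code attains it.
\end{rem}

\section{Conclusion}
Nine users are enough for nonlinear coding to beat vector linear coding over every finite field in symmetric-rate unicast index coding. For the instance $\I_9$, the broadcast rate is $17/4$ and the linear broadcast rate is $13/3$. With eleven users, the broadcast rate can equal the MAIS bound while linear codes lose a factor of at least $13/12$. Both results rest on a quantitative converse for seven-message configurations, which leaves room for the configurations to overlap. This paper does not decide whether an example with six, seven or eight users exists.

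\appendices

\section{Proof of Lemmas \ref{lem:dec}--\ref{lem:vanish}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:dec}}
Suppose that $\Hb{i}\x_i+\sum_{j\in B_i}\Hb{j}\x_j=\zero$, and set $\x_j=\zero$ for $j\in A_i$. User $u_i$ cannot distinguish these messages from the all-zero messages, so $\x_i=\zero$. Thus $\Hb{i}$ is injective, and its column space meets the sum of the column spaces of the $\Hb{j}$, $j\in B_i$, only in $\zero$. Define $\D_i$ to be the inverse of $\Hb{i}$ on the first space and zero on the second, and extend it linearly to $\F_q^r$.\qed

\subsection{Proof of Lemma \ref{lem:poly}}
We have $h(\emptyset)=0$ because the messages determine $Y$, and $h([m])=\mathsf{H}(Y)/t\leq r/t$. Conditioning does not increase entropy, so $h$ is nondecreasing. By independence,
\[
t\,h(S)=\mathsf{H}\big(Y,(\x_j)_{j\notin S}\big)-(m-|S|)t.
\]
The first term is submodular in $S$ and the second is modular, so $h$ is submodular. For $S\subseteq B_i$, the quantity $t\,h(i\mid S)$ is the mutual information between $\x_i$ and $Y$ given $(\x_j)_{j\notin S\cup\{i\}}$. These given messages are independent of $\x_i$ and include the side information of $u_i$. The mutual information therefore equals $\mathsf{H}(\x_i)=t$.\qed

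\subsection{Proof of Lemma \ref{lem:dim}}
Define linear maps $\Phi:\F_q^{7t}\to\F_q^{3r}$ and $\Psi:\F_q^{3r}\to\F_q^{6t}$ by
\begin{align*}
\Phi\big((\x_i)_i\big)&=\Big(\sum_{i\in T_1}\Hb{i}\x_i,\ \sum_{i\in T_2}\Hb{i}\x_i,\ \sum_{i\in T_3}\Hb{i}\x_i\Big),\\
\Psi(\y_1,\y_2,\y_3)&=\big(\D_{s_1}\y_1,\ \D_{s_2}\y_2,\ \D_{s_3}\y_3,\ \D_c(\y_2-\y_3),\ \D_{p_2}(\y_1-\y_3),\ \D_{p_3}(\y_1-\y_2)\big).
\end{align*}
Then $Z=\ker\Phi$.

First, $\Psi\circ\Phi=0$. On the image of $\Phi$, the first three components of $\Psi$ vanish by \eqref{eq:sides}. There $\y_j-\y_k$ involves only the messages indexed by $T_j\triangle T_k$, so the last three components vanish by \eqref{eq:medians}.

Next, $\Psi$ is surjective. Each $\D_{s_j}$ is surjective, so the first three components can be prescribed arbitrarily. It remains to reach every vector whose first three components are zero. For $\g_1,\g_2,\g_3\in\F_q^t$, take
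\[
\y_1=\Hb{p_2}\g_2+\Hb{p_3}\g_3,\qquad\y_2=\Hb{c}\g_1,\qquad\y_3=\zero.
\]
By \eqref{eq:sides} we have $p_2,p_3\in B_{s_1}$ and $c\in B_{s_2}$. By \eqref{eq:medians} we have $p_3\in B_{p_2}$ and $p_2\in B_{p_3}$. Hence
\[
\Psi(\y_1,\y_2,\y_3)=\big(\zero,\ \zero,\ \zero,\ \g_1,\ \g_2,\ \g_3-\D_{p_3}\Hb{c}\g_1\big),
\]
and the last three components take all values.

It follows that $\operatorname{rank}\Phi\leq\dim\ker\Psi=3r-6t$. Therefore $\dim Z\geq7t-(3r-6t)=13t-3r$.\qed

\subsection{Proof of Lemma \ref{lem:vanish}}
Suppose that $\x_{p_1}=\zero$. All the memberships used below come from \eqref{eq:medians}. Since $p_3,v_2\in B_c$, applying $\D_c$ to \eqref{eq:R2} gives $\x_c=\zero$. Equations \eqref{eq:R2} and \eqref{eq:R3} become
\[
\w_{p_3}+\w_{v_2}=\zero,\qquad\w_{p_2}+\w_{v_3}=\zero.
\]
Since $v_2\in B_{p_3}$ and $v_3\in B_{p_2}$, applying $\D_{p_3}$ to the first and $\D_{p_2}$ to the second gives $\x_{p_3}=\x_{p_2}=\zero$. Now \eqref{eq:R1}--\eqref{eq:R3} give $\w_{v_j}=\zero$, and so $\x_{v_j}=\D_{v_j}\w_{v_j}=\zero$, for each $j\in[3]$.\qed

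\section{Proof of Proposition \ref{prop:linach}}\label{app:linear}
Write the message of $u_i$ as $(x_i^1,x_i^2,x_i^3)\in\F_q^3$, where superscripts index blocks. For each block the server sends four symbols $y_1,\dots,y_4$. These are the forms $f_1,\dots,f_4$ of \eqref{eq:f} evaluated on that block, apart from the changes listed below. The thirteenth symbol is $\tau_1+\tau_2+\tau_3$, where
\[
\tau_1=x_2^1,\qquad\tau_2=x_4^2,\qquad
\tau_3=\begin{cases}x_6^3-x_9^3,&q\text{ odd},\\ x_6^3+x_7^3,&q\text{ even}.\end{cases}
\]
Within a block we omit the superscript. As in \eqref{eq:derived}, we put $y_5=y_2+y_3-y_1$, $y_6=y_2+y_3+y_4$ and $y_7=y_1-y_3+y_4$. A symbol $y_k$ not listed for a block equals $f_k$. Each user is assigned one symbol:
\[
\begin{array}{c|ccccccccc}
\text{user}&u_1&u_2&u_3&u_4&u_5&u_6&u_7&u_8&u_9\\ \hline
\text{symbol}&y_6&y_1&y_4&y_7&y_3&y_6&y_5&y_2&y_7
\end{array}
\]
User $u_i$ decodes a block \emph{directly} if its symbol has a nonzero coefficient at $x_i$ and involves no $x_j$ with $j\in B_i$. Comparing the forms with Definition~\ref{def:nine} shows that in each block all users but one decode directly. We check that the exceptional user of block $k$ can obtain $\tau_k$, and that it can then decode.

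\subsection{Odd Characteristic}
\begin{itemize}
\item \emph{Block 1} is unchanged, and the exception is $u_4$. Given $\tau_1=x_2$, it finds $x_7$ from $y_3$ and then $x_4$ from $y_7$.
\item In \emph{block 2}, the server sends $y_4=f_4+2x_7=x_3+x_6+x_7-x_9$. Then $y_6=f_6+2x_7$ and $y_7=x_4+x_5+x_6-2x_9$. The exception is $u_1$. Given $\tau_2=x_4$, it finds $x_3$ from $y_1$, then $x_7$ from $y_4$, and then $x_1$ from $y_6$.
\item In \emph{block 3}, the server sends $y_1=f_1+2x_7$. Then $y_5=x_9-x_1-x_4-x_7-x_8$ and $y_7=x_4+x_5+x_6-2x_9$. The exception is $u_2$. Given $\tau_3=x_6-x_9$, it finds $x_7$ from $y_4$ and then $x_2$ from $y_1$.
\end{itemize}
User $u_4$ decodes $\tau_2$ directly and knows $\tau_3$. User $u_1$ knows $\tau_1$ and $\tau_3$. User $u_2$ decodes $\tau_1$ directly and knows $\tau_2$. So each of them obtains the term it needs from the thirteenth symbol.

\subsection{Characteristic Two}
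\begin{itemize}
\item \emph{Block 1} is unchanged, so $y_7=x_4+x_5+x_6$. The exception is $u_9$. Given $\tau_1=x_2$, it finds $x_9$ from $y_3$.
\item In \emph{block 2}, the server sends $y_4=f_4+x_9=x_3+x_6+x_7$. Then $y_6=f_6+x_9$ and $y_7=x_4+x_5+x_6+x_9$. The exception is $u_6$. Given $\tau_2=x_4$, it finds $x_3$ from $y_1$ and then $x_6$ from $y_4$.
\item In \emph{block 3}, the server sends $y_1=f_1+x_9$. Then $y_5=x_1+x_4+x_7+x_8$ and $y_7=x_4+x_5+x_6+x_9$. The exception is $u_2$. Given $\tau_3=x_6+x_7$, it finds $x_9$ from $y_4$ and then $x_2$ from $y_1$.
\end{itemize}
User $u_9$ knows $\tau_2$ and $\tau_3$. User $u_6$ knows $\tau_1$, and it obtains $\tau_3$ after decoding $x_6^3$ directly. User $u_2$ decodes $\tau_1$ directly and knows $\tau_2$. Again each of them obtains the term it needs from the thirteenth symbol.\qed

\end{document}
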